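# Guided Diffusion Can Need Triply Exponential Guidance to Find a Local Minimizer under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model of a feasible set becomes a constrained optimizer when the gradient of an objective is added to its reverse process. We ask how strong this guidance must be for the output to reach a local minimizer, in continuous time and with exact scores. In every large dimension $d$ we construct an instance with a convex quadratic objective, cubic equality constraints, no spurious local minima, and inverse-polynomial strict-saddle constants. On this instance, every nonnegative guidance schedule bounded by $\exp\exp(2^{d/4})$ fails with probability at least $1-e^{-d}$. Conversely, triply exponential guidance suffices for every polynomial strict-saddle problem on a compact manifold whose geometry, degrees and data distribution are polynomially controlled. Three exponentials are therefore the worst-case cost in this class.

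## 1 Introduction

In many design problems the constraints are known only through feasible examples. Kong et al. (2025) propose to learn these examples with a diffusion model and to optimize by sampling. The first stage of their method, DiffOPT, adds a guidance term $-\beta\nabla h$ to the reverse process, where $h$ is the objective. A second stage runs Langevin dynamics.

Their theory concerns the first stage. Under a regularity hypothesis that they leave unverified, they bound the output density. They deduce that it diverges at strict local minimizers of $h$ inside the support as the terminal guidance strength $\beta_0$ grows. Their lower bound at such a point is a power of $\beta_0$. This suggests that moderate guidance should move most of the mass to local minimizers, at least when every other critical point is a strict saddle. The reverse process is noisy, and noise is the usual remedy for saddles.

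We determine how far this conclusion can be strengthened. A statement about mass does hold, but it needs triply exponential guidance in the worst case, whatever the schedule. Three effects combine. The constraints limit the speed of the sampler, so guidance of strength $\beta_0$ buys only about $\log\beta_0$ units of descent time. The noise decays exponentially on that clock. Finally, cubic equations can define an exponentially long valley in which so little noise is not enough to find a way down.

We make three contributions. (1) We prove a triply exponential lower bound on the guidance strength, for every schedule, on an instance whose local minimizers are all global (Theorem 1). (2) We prove a triply exponential upper bound for a class of polynomial strict-saddle instances that contains this example (Theorem 2). (3) As a by-product, we obtain a cubic strict-saddle function on an algebraic manifold for which gradient flow takes doubly exponential time from a ball of initial points of constant radius.

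## 2 Background

**Problem definition.** An instance consists of a feasible set $C\subset\mathbb R^d$, a data distribution $p$ with support $C$, and an objective $h:\mathbb R^d\to\mathbb R$. A *local minimizer* always means a local minimizer of $h|_C$. We write $\operatorname{grad}$ and $\operatorname{Hess}$ for the Riemannian gradient and Hessian on $C$, and $\Pi$ for the nearest-point projection onto $C$. The *reach* of $C$ is the supremum of the distances within which nearest points are unique.

**Guided diffusion.** Let $p_t=p*\mathcal N(0,t\,\mathrm{Id})$ for $0<t\le1$. The denoiser $m_t(x)=x+t\nabla\log p_t(x)$ is the posterior mean of the clean point. We index time by $u=\log(1/t)$, so $t=e^{-u}$ throughout. The first stage of DiffOPT, with a Brownian forward process and the exact score, is

$$
dX_u=\big[m_t(X_u)-X_u-t\beta(t)\nabla h(X_u)\big]du+\sqrt t\,dB_u,\qquad X_0\sim p_1. \tag{1}
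$$

A *schedule* is a measurable, locally bounded function $\beta:(0,1]\to[0,\infty)$. Its *strength* is $\beta_0=\sup\beta$. The *output* is $\lim_{u\to\infty}X_u$, when this limit exists. Without guidance, $X_u\sim p_t$ (Haussmann and Pardoux, 1986).

**Regular instances.** We measure the difficulty of an instance by one parameter $K\ge\max\{d,2\}$.

**Assumption 1** ($K$-regularity).

- **(a)** $C\subset B(0,K)$ is a compact smooth manifold without boundary, with reach at least $2/K$. On the tube $\mathcal T=\{x:\operatorname{dist}(x,C)\le1/K\}$, the first three derivatives of $\Pi$ and of $h$ have norm at most $K$.
- **(b)** For $\xi\in C$ and $0<r'\le r$, we have $p(B(\xi,r))\le e^K(r/r')^K\,p(B(\xi,r'))$.
- **(c)** If $|\operatorname{grad}h(\xi)|\le1/K$, then $\operatorname{Hess}h(\xi)$ either has an eigenvalue at most $-1/K$ or has all eigenvalues at least $1/K$.
- **(d)** $h$ is a polynomial of degree at most $K$, and $C$ is the real zero set of at most $K$ polynomials of degree at most $K$.

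Condition (c) is a quantitative strict-saddle property in the sense of Ge et al. (2015).

## 3 Main Results

We first state the lower bound and describe its instance. We then state the upper bound.

### 3.1 Lower Bound: No Schedule Avoids Three Exponentials

**Theorem 1.** *For every sufficiently large $d$ there are a $d^{O(1)}$-regular instance in $\mathbb R^d$ and a noise level $t_1\ge d^{-O(1)}$ with the following properties. The objective is $h(x)=x_d^2/2$. The feasible set is a four-dimensional manifold defined by equations of degree at most three. Every local minimizer is global.*

*Put $H=\exp(2^{d/4})$. For every schedule, with probability at least $1-e^{-d}$:*

1. *At all noise levels $t\in[e^{-H},t_1]$, the sampler (1) is at distance at least $1$ from every local minimizer.*
2. *If $\beta_0\le e^H$, the same holds for all $t\le t_1$. The output exists and is feasible, and its objective value is at least twice the optimum.*

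The proof is in Appendix C. The first part places no bound on the strength. It says that the noise variance must be halved doubly exponentially many times.

**An exponentially long curve.** Fix a small absolute constant $\kappa>0$. Put $n=\lfloor(d-8)/3\rfloor$ and $\Lambda=2^n$. For $c_0,\dots,c_n\in\mathbb C$ and $T_0,\dots,T_n\in\mathbb R$, impose

$$
|c_0|^2=1,\qquad c_{k+1}=c_k^2,\qquad T_0=\kappa\operatorname{Im}c_0,\qquad T_{k+1}(1+T_k^2)=2T_k .
$$

These are the doubling formulas for angles and for $\tanh$. Their solutions form a closed curve $\Gamma(s)$, $s\in\mathbb R/2\pi\Lambda\mathbb Z$, given by

$$
c_k=e^{\mathrm i2^ks/\Lambda},\qquad T_k=\tanh\big(2^k\ell(s)/\Lambda\big),\qquad \ell(s)=\Lambda\operatorname{artanh}\big(\kappa\sin(s/\Lambda)\big).
$$

We append at most two zero coordinates so that $\Gamma$ lies in $\mathbb R^{d-5}$.

**A valley with a changing exit.** Let $\mathcal M=\Gamma\times S^3$, with $w=(w_0,\dots,w_3)\in S^3$. Put $\theta_j=2\pi j/3$ and

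$$
F(s,w)=\sum_{j=0}^3a_j(s)w_j^2,\qquad a_0=\kappa(1-T_n),\qquad a_j=\tfrac14-\cos(s-\theta_j)\quad(j=1,2,3).
$$

Since $c_n=e^{\mathrm is}$, the function $F$ is a cubic polynomial in the coordinates. For a parameter $\eta=d^{-O(1)}$ chosen in Appendix C, define

$$
f=\eta(2+F),\qquad C=\{(\xi,f(\xi)):\xi\in\mathcal M\}.
$$

Note that $\eta\le f\le4\eta$.

Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. At every point of the valley $\{w=e_0\}$, some $a_j$ is at most $-1/4$, so there is a direction of negative curvature. However, each $a_j$ has positive mean. A trajectory that keeps moving along the valley is therefore pulled back to it on average. The slope $a_0'$ keeps it moving for a distance of order $\Lambda$, at an exponentially decreasing speed.

**The data.** Let $b=(\Gamma(1),e_0)$, and let $\varepsilon>0$ be a second small absolute constant. Let $q$ be the mixture of the uniform distributions on $\mathcal M\cap B(b,\varepsilon)$ and on $\mathcal M$, with weights $1-e^{-4d}$ and $e^{-4d}$. The data distribution $p$ is the lift of $q$ to $C$.

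### 3.2 Upper Bound: Three Exponentials Suffice

**Theorem 2.** *For every $K\ge2$ there are $\lambda\in(0,1)$ and $0<t_0<t_1\le1$, depending only on $K$, with*

$$
1/t_0\le\exp\exp\exp\big(K^{O(1)}\big),
$$

*such that the following holds. Let $\beta(t)=\lambda/t$ on $[t_0,t_1]$ and $\beta(t)=0$ elsewhere. On every $K$-regular instance, with probability at least $1-e^{-K}$, the output of (1) exists, is feasible, and lies within $1/K$ of a local minimizer.*

The proof is in Appendix D. Near a saddle, each multiplication of $\log(1/t)$ by a polynomial factor gives the sampler a chance to move a fixed distance. Condition (d) bounds the total distance it can travel by a single exponential.

Let $\beta^\star(K)$ be the least strength that reaches the $1/K$-neighborhood of a local minimizer with probability $1/2$, in the worst case over $K$-regular instances. The two theorems give

$$
\log\log\log\beta^\star(K)=K^{\Theta(1)},
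$$

whether or not the schedule may depend on the instance.

## 4 Related Work

**Diffusion models for constrained optimization.** Kong et al. (2025) prove that their first stage preserves the support, using Pidstrigach (2022). Their density bound is conditional and pointwise, and its consequence concerns unconstrained minimizers that lie in the support. Theorem 1 does not contradict it, but rules out an efficient extension to the mass near constrained minimizers. Guo et al. (2024) analyze gradient guidance for data on a subspace. Kharitenko et al. (2025) and Zhang et al. (2026) use the denoiser as an approximate projection in modified algorithms, and prove first-order stationarity on manifolds. Proposition 1 below is a variant of their projection estimates. We know of no earlier bounds on the strength needed to reach a local minimizer of a strict-saddle problem.

**Hardness of steering.** Gupta et al. (2024), Bruna and Han (2024), and Moitra et al. (2026) show that sampling from quadratic tilts of a diffusion model is intractable under complexity assumptions. Their results cover all efficient algorithms for a global task. Ours is unconditional and concerns a local task, but covers only the samplers (1).

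**Escaping saddles.** Gradient descent almost never converges to a strict saddle (Lee et al., 2016). With perturbations of suitable fixed size, it finds approximate local minimizers in polynomial time, in Euclidean space (Jin et al., 2017) and on known manifolds (Criscitiello and Boumal, 2019). Mertikopoulos et al. (2020) prove that stochastic gradient descent avoids saddle manifolds along which the nonzero Hessian eigenvalues stay away from zero. In our valley the eigenvalues change sign.

The closest lower bound is that of Du et al. (2017), who show that noiseless gradient descent can take time singly exponential in the dimension. We borrow their idea that time spent near one saddle shrinks the coordinate needed to leave the next. Our time bound is doubly exponential and survives the noise of the sampler.

**Sources of the techniques.** A time-varying linear system can be stable although each frozen system is unstable (Wu, 1974). Long valleys made by repeated doubling appear in Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton, 2012). The upper bound adapts the two-trajectory argument of Jin et al. (2017) and the length estimates of Kurdyka (1998) and D'Acunto and Kurdyka (2006).

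## 5 Conclusion

On regular polynomial strict-saddle problems, guided diffusion with exact scores does reach local minimizers. The worst-case guidance strength is triply exponential, and no choice of schedule removes any of the three exponentials. An efficient guarantee for this class must change something other than the guidance schedule, for example by holding the noise level fixed as in the Langevin stage of DiffOPT.

# Appendix

## A Limitations and Future Work

(i) *Exact dynamics.* We assume exact scores and continuous time. The lower bound uses an exact symmetry of the instance, which score errors that do not decay with the noise could break. (ii) *Scope.* We do not analyze the Langevin stage, or guidance that evaluates $\nabla h$ at a denoised point. (iii) *Exponents.* The bounds match in the number of exponentials, but not in the polynomial at the top.

## B Removing the Noise

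Write $X_0=\xi_0+N_0$, with $\xi_0\sim p$ and $N_0$ an independent standard Gaussian. Let $dN=-N\,du+\sqrt t\,dB$. By time inversion, $N_u=W_t$ for a standard Brownian motion $W$. For each coordinate, $\sup_{t\le1}t^{-1/3}|W^{(i)}_t|$ is sub-Gaussian. Hence for any $K\ge d$ there is $\Xi=O(\sqrt K)$ such that

$$
|N_u|\le\Xi e^{-u/3}\quad\text{for all }u\ge0 \tag{2}
$$

with probability at least $1-e^{-4K}$. The process $Z=X-N$ solves

$$
\dot Z=m_t(X)-Z-t\beta\nabla h(X). \tag{3}
$$

We use two facts from Federer (1959, Theorems 4.8 and 4.18). First, a compact manifold has reach at least $2r$ if and only if $\operatorname{dist}(\xi'-\xi,T_\xi C)\le|\xi'-\xi|^2/(4r)$ for all its points $\xi,\xi'$. Second, in that case $\Pi$ is $2$-Lipschitz within distance $r$ of $C$. For $\operatorname{dist}(x,C)\le r$ and $\xi\in C$, the first fact gives

$$
\tfrac12|\xi-\Pi x|^2\le|x-\xi|^2-|x-\Pi x|^2\le\tfrac32|\xi-\Pi x|^2. \tag{4}
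$$

**Proposition 1.** *Suppose that $C$ has reach at least $2r$ and that Assumption 1(b) holds with constant $K$. If $\operatorname{dist}(x,C)\le r$, then $|m_t(x)-\Pi x|=O(K\sqrt t)$.*

*Proof.* Compare the shell $j\sqrt t\le|\xi-\Pi x|<(j+1)\sqrt t$ with the ball $B(\Pi x,\sqrt t)$. By (4) and (b), the posterior mass of the shell is at most $e^{K+1}(j+1)^Ke^{-j^2/4}$. This is at most $e^{-j^2/8}$ once $j$ exceeds a constant multiple of $K$. Sum over $j$. ∎

Thus, while $X$ and $Z$ are within $r$ of $C$,

$$
\dot Z=\Pi Z-Z-t\beta\nabla h(X)+\mathrm{err},\qquad|\mathrm{err}|\le O(K\sqrt t)+2|N|. \tag{5}
$$

In particular, for almost every such time,

$$
\tfrac d{du}\operatorname{dist}(Z,C)\le-\operatorname{dist}(Z,C)+t\beta|\nabla h(X)|+|\mathrm{err}|. \tag{6}
$$

## C Proof of Theorem 1

We choose $\kappa$ small, then $\varepsilon$ small, then $d$ large, then $u_1$, and finally $\eta\le\varepsilon$. Constants in $O(\cdot)$ do not depend on these choices, except in the exponents of $d^{O(1)}$ and in $u_1=O(\log d)$.

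### C.1 The instance is regular

The derivatives of $c_k$ of orders one to five are $O(2^{k-n})$, and those of $T_k$ are $O(\kappa2^{k-n})$. Hence the corresponding derivatives of $\Gamma$ are $O(1)$, and

$$
|\Gamma'|^2=\sigma^2+O(\kappa^2),\qquad \sigma^2:=\sum_{k=0}^n4^{-k}\in[1,4/3].
$$

Let $\Delta\le\pi\Lambda$ be the circular distance between $s$ and $s'$. If $\Delta\le\pi/2$, the coordinate $c_n$ gives $|\Gamma(s)-\Gamma(s')|\ge2\Delta/\pi$. Otherwise some $k$ has $2^{k-n}\Delta\in[\pi/2,\pi]$, and $c_k$ gives $|\Gamma(s)-\Gamma(s')|\ge\sqrt2$.

Apply Federer's criterion, using Taylor's formula for nearby points and this separation for distant ones. It shows that $\mathcal M$ and $C$ have reach at least $2r_0$, for an absolute $r_0>0$. After decreasing $r_0$, the implicit function theorem bounds the first three derivatives of both projections by $O(1)$ within distance $r_0$. This gives (a) for every $K\ge d$.

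Balls in $C$ of radius $r\le r_0$ have volume $\Theta(r^4)$, and the total volume is $O(2^n)$. The largest and smallest values of the density of $p$ differ by a factor $e^{O(d)}$. So (b) holds with a constant $O(d)$ that does not depend on $\eta$. Condition (d) holds by construction.

**Proposition 2.** *The local minimizers are the points with $w=\pm e_j$ and $s\equiv\theta_j\pmod{2\pi}$, for $j=1,2,3$. They all have $F=-3/4$ and are global. Condition (c) holds for every $K\ge\eta^{-3}$.*

*Proof.* First consider $F_0=\sum_{j\ge1}a_jw_j^2$ on $(\mathbb R/2\pi\mathbb Z)\times S^3$, with the metric $\sigma^2ds^2+dw^2$. Take a critical point with positive semidefinite Hessian. Then $w$ is an eigenvector for the smallest eigenvalue of $\operatorname{diag}(0,a_1,a_2,a_3)$. This eigenvalue is at most $-1/4$ and has multiplicity at most two.

Suppose $w=\cos\phi\,e_i+\sin\phi\,e_j$ with $\sin2\phi\ne0$. Then $a_i=a_j$, which forces $a_i'\ne a_j'$. Thus $\partial_\phi^2F_0=0$, while $\partial_s\partial_\phi F_0=(a_j'-a_i')\sin2\phi\ne0$. This contradicts semidefiniteness. So $w=\pm e_j$, and $a_j'=0$ gives $s=\theta_j$. At these six points the Hessian is positive definite and $F_0=-3/4=\min F_0$.

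By compactness there is an absolute $c>0$ for which every point with $|\operatorname{grad}F_0|\le c$ satisfies one of two alternatives:

- The Hessian has an eigenvalue at most $-c$.
- The Hessian is at least $c\,\mathrm{Id}$, and $|\operatorname{grad}F_0|$ is at least $c$ times the distance to the nearest of the six points.

Now pass to $F=F_0+a_0w_0^2\ge F_0$ and to the metric of $C$. Gradients and Hessians change by $O(\kappa)$, and the gradient of $a_0w_0^2$ is $O(\kappa|w_0|)$. For small $\kappa$, the local minimizers of $F$ are therefore exactly the stated points, and the Hessian dichotomy persists with $c/2$.

Finally, $h|_C=\eta^2(2+F)^2/2$, so

$$
\operatorname{grad}h=\eta^2(2+F)\operatorname{grad}F,\qquad \operatorname{Hess}h=\eta^2\big[(2+F)\operatorname{Hess}F+dF\otimes dF\big].
$$

If $|\operatorname{grad}h|\le\eta^3$, then $|\operatorname{grad}F|\le\eta$, and (c) follows. ∎

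### C.2 The valley traps perturbed trajectories

Put $\nu=-a_0'=\kappa\ell'\operatorname{sech}^2\ell$. On $[-1,\Lambda+1]$ we have $\kappa/2\le\ell'\le2\kappa$ and $|\ell''/\ell'|\le2/\Lambda\le\kappa$. Hence $|\nu'|\le5\kappa\nu$ there. Define $P=\sigma^2/\nu$ and $Q(s)=\int_0^sP$. On $[0,\Lambda]$,

$$
|P'|\le5\kappa P,\qquad P(s)\ge e^{\kappa s},\qquad P(s)\le P(0)+5\kappa Q(s),\qquad P(0)\le2\kappa^{-2}. \tag{7}
$$

Write $\varepsilon_u=\varepsilon e^{-u/4}$.

**Proposition 3.** *Let $u_1\ge0$, let $\alpha(u)\in[0,1]$ be measurable, and put $\tau(u)=\int_{u_1}^u\alpha$. Let $s(u)\in\mathbb R$ and $\omega(u)\in\mathbb R^3$ be absolutely continuous, with $|s(u_1)-1|+|\omega(u_1)|=O(\varepsilon)$. Suppose that, as long as $0<s<\Lambda$ and $|\omega|<1$,*

$$
\begin{aligned}
\dot s&=\alpha\Big[\frac{1+O(\kappa)}{P(s)}+O(|\omega|^2)\Big]+O(\varepsilon_u),\\
\dot\omega_j&=-2\alpha\Big[\tfrac14-\cos(s-\theta_j)+O(\kappa)\Big]\omega_j+O(\varepsilon_u).
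\end{aligned}\tag{8}
$$

*Then $|\omega|\le\kappa$ as long as $\tau\le e^{\kappa\Lambda/2}$.*

*Proof.* Put $P_0=3\kappa^{-2}$. Consider the maximal interval starting at $u_1$ on which

$$
0<s<\Lambda,\qquad P(s)<2P_0+20\kappa\tau,\qquad P(s)|\omega|^2<\kappa .
$$

We show that none of these conditions fails while $\tau\le e^{\kappa\Lambda/2}$.

Since $\tau\le u$, the first equation of (8) gives

$$
P(s)\dot s=\alpha(1+O(\kappa))+r(u),\qquad\int|r|\,du\le\kappa, \tag{9}
$$

provided $\varepsilon$ is small in terms of $\kappa$. Hence

$$
-\kappa\le Q(s)-Q(s(u_1))\le2\tau+\kappa.
$$

It follows that $s\ge1/2$, and by (7) that $P(s)\le P_0+10\kappa\tau$. Also $Q(\Lambda)\ge e^{\kappa(\Lambda-1)}$, so $s$ stays away from $\Lambda$ while $\tau\le e^{\kappa\Lambda/2}$.

Let $G_j=P(s)\sin(s-\theta_j)$. By (7) and (9),

$$
\dot G_j=\alpha\big[\cos(s-\theta_j)+O(\kappa)\big]+O(|r|).
$$

Write the second equation of (8) as $\dot\omega_j=-k_j\omega_j+O(\varepsilon_u)$. For small $\kappa$, we get $k_j\ge\alpha/8-2\dot G_j-O(|r|)$. Therefore, for $u'\le u$,

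$$
\int_{u'}^uk_j\ge\frac{\tau(u)-\tau(u')}8-4P_0-40\kappa\tau(u)-1 .
$$

Variation of constants and $\tau(u')\le u'$ now give

$$
|\omega_j(u)|\le e^{4P_0+1+(40\kappa-1/8)\tau(u)}\,O\Big(\varepsilon+\int_0^\infty e^{u'/8}\varepsilon_{u'}\,du'\Big)=O(\varepsilon)\,e^{4P_0}e^{-\tau(u)/16}.
$$

For $\varepsilon$ small in terms of $\kappa$, this implies $|\omega|\le\kappa$ and $P(s)|\omega|^2\le\kappa/2$. Each condition thus holds with room to spare. ∎

The gradient flow of $F$ on $\mathcal M$ satisfies (8) with $\alpha=1$ and $\omega_j=w_j/w_0$. Indeed, it obeys $\dot s=-\partial_sF/|\Gamma'|^2$ and $\dot\omega_j=-2(a_j-a_0)\omega_j$. From every point of $\mathcal M\cap B(b,\varepsilon)$, it therefore stays away from all local minimizers for time $e^{\kappa\Lambda/2}$. This proves the third contribution.

### C.3 Every schedule follows the valley

Write $X=(\bar X,y)$ and $Z=(z,\zeta)$, where $y$ and $\zeta$ are the last coordinates. Guidance acts only on the last coordinate, through the term $-t\beta y$.

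Use (2) with $K=d$. Choose $u_1=O(\log d)$ so that $\Xi e^{-u/3}$ and the error bound in (5) are at most $\varepsilon_u$ for all $u\ge u_1$. This choice does not depend on $\eta$. Put $t_1=e^{-u_1}$.

**Step 1: the last coordinate stays small.** On the event (2),

$$
|\zeta|\le4\eta+\Xi e^{-u/3}\quad\text{for all }u. \tag{10}
$$

This holds at $u=0$. Whenever $|\zeta|$ exceeds the bound, $y$ has the sign of $\zeta$, so guidance can only decrease $|\zeta|$. The last coordinate of $m_t$ lies in $[0,4\eta]$. By (3), $\frac d{du}|\zeta|\le4\eta-|\zeta|\le-\Xi e^{-u/3}$, and the bound decreases more slowly than this. This proves (10). In particular, $|y|\le3\Xi$.

**Step 2: the sampler enters the valley.** Let $m^q_t$ be the denoiser of $q$, and let $\bar m_t$ denote the first $d-1$ coordinates of $m_t$. The posterior that defines $\bar m_t(\bar X,y)$ is the one that defines $m_t^q(\bar X)$, reweighted by $\exp[(2yf-f^2)/(2t)]$. The diameter of $\mathcal M$ is $O(\sqrt d)$. So if $|y|\le3\Xi$ and $\Xi\eta\le t$, then

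$$
|\bar m_t-m_t^q|=O(\sqrt d\,\Xi\eta/t).
$$

Put $\psi_u=t^{-1/2}(\bar m_t-m_t^q)\mathbf 1\{|y|\le3\Xi\}$. Choose $\eta=d^{-O(1)}$ so small that $\int_0^{u_1}|\psi|^2\le1$ surely and $\eta\le\varepsilon_{u_1}$.

Let $\bar B$ denote the first $d-1$ coordinates of $B$. By Girsanov's theorem, $\tilde B=\bar B+\int\psi$ is a Brownian motion on $[0,u_1]$ under a measure $\tilde{\mathbb P}$ with $\tilde{\mathbb E}(d\mathbb P/d\tilde{\mathbb P})^2\le e$. Let $\tilde X$ be the unguided reverse process for $q$, started at $\bar X_0$ and driven by $\tilde B$. On the event (2), $\tilde X=\bar X$ on $[0,u_1]$.

Under $\tilde{\mathbb P}$ we have $\tilde X_{u_1}\sim q*\mathcal N(0,t_1\mathrm{Id})$. So $|\tilde X_{u_1}-b|>2\varepsilon$ has $\tilde{\mathbb P}$-probability at most $2e^{-4d}$. By Cauchy–Schwarz, its $\mathbb P$-probability is at most $3e^{-2d}$. Hence, with probability at least $1-e^{-d}$, both (2) and

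$$
|z(u_1)-b|\le3\varepsilon
$$

hold. The rest of the proof is deterministic on this event.

**Step 3: the sampler stays close to $C$.** Let $\pi$ be the projection onto $\mathcal M$. While $Z$ is close to $C$, write $\Pi Z=(\xi,f(\xi))$ and $D=\zeta-f(\pi z)$. Compare $\Pi Z$ with the point $(\pi z,f(\pi z))$, and apply (4) to $\mathcal M$:

$$
\tfrac12|\xi-\pi z|^2\le D^2-(\zeta-f(\xi))^2\le2|D|\,|f(\xi)-f(\pi z)|=O(\eta|D|)\,|\xi-\pi z|.
$$

Therefore

$$
|\xi-\pi z|=O(\eta|D|),\qquad f(\xi)-\zeta=-D\,(1+O(\eta^2)). \tag{11}
$$

By (5),

$$
\dot z=\xi-z+O(\varepsilon_u),\qquad\dot\zeta=f(\xi)-\zeta-t\beta y+O(\varepsilon_u). \tag{12}
$$

It follows that $\frac d{du}\operatorname{dist}(z,\mathcal M)\le-\operatorname{dist}(z,\mathcal M)+O(\varepsilon)$. Together with (10), this keeps $X$ and $Z$ within $O(\varepsilon)$ of $C$ for all $u\ge u_1$. So (11) and (12) remain valid for all such $u$.

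**Step 4: the effective speed is essentially nonnegative and at most one.** Put $\alpha=\eta(f(\xi)-\zeta)$. Then

$$
|\alpha|\le\eta\operatorname{dist}(Z,C)\le1, \tag{13}
$$

whatever the schedule. The derivative of $\pi$ at $z$ annihilates $z-\pi z$. Thus (11) and (12) give

$$
\dot D=-D\,(1+O(\eta^2))-t\beta y+O(\varepsilon_u).
$$

If $D\ge\varepsilon_u$, then $y>0$, and so $\dot D\le-D/2+O(\varepsilon_u)$. By (10), $D(u_1)\le5\varepsilon_{u_1}$. Since $\varepsilon_u$ decays at rate $1/4$, we conclude that $D\le O(\varepsilon_u)$ at all later times. By (11), the negative part of $\alpha$ is $O(\varepsilon_u)$.

**Step 5: the sampler satisfies (8).** Write $z=(v,w)$, $\pi z=(\Gamma(s),w/|w|)$ and $\xi=(\Gamma(\hat s),\hat w)$. Put $\omega_j=w_j/w_0$. By (11), $|\hat s-s|=O(\eta)$. The first-order conditions for the projection $\Pi Z$ are

$$
\langle v-\Gamma(\hat s),\Gamma'(\hat s)\rangle=\alpha\,\partial_sF(\hat s,\hat w),\qquad w_j=\big(\rho+2\alpha a_j(\hat s)\big)\hat w_j\quad(0\le j\le3), \tag{14}
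$$

with a multiplier $\rho=1+O(\kappa)$. Assume $0<s<\Lambda$ and $|\omega|<1$.

The function $s'\mapsto\langle v-\Gamma(s'),\Gamma'(s')\rangle$ vanishes at $s$. Its derivative is $-\sigma^2+O(\kappa)$ between $s$ and $\hat s$. Hence

$$
\hat s-s=-\alpha\sigma^{-2}(1+O(\kappa))\,\partial_sF(\hat s,\hat w).
$$

Differentiate the identity $\langle v-\Gamma(s),\Gamma'(s)\rangle=0$ in time and use (12):

$$
\dot s=\frac{\langle\Gamma'(s),\Gamma(\hat s)-\Gamma(s)\rangle+O(\varepsilon_u)}{\sigma^2+O(\kappa)}=(1+O(\kappa))(\hat s-s)+O(\varepsilon_u).
$$

By (14), $|\hat w_j|=O(|\omega|)$ for $j\ge1$. So $\partial_sF(\hat s,\hat w)=-\nu(s)(1+O(\kappa))+O(|\omega|^2)$. This gives the first equation of (8).

For the second equation, (12) and (14) give

$$
\begin{aligned}
\dot\omega_j&=\Big[\frac1{\rho+2\alpha a_j(\hat s)}-\frac1{\rho+2\alpha a_0(\hat s)}\Big]\omega_j+O(\varepsilon_u)\\
&=-2\alpha\big[a_j(s)+O(\kappa)\big]\omega_j+O(\varepsilon_u).
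\end{aligned}
$$

By Step 4, we may replace $\alpha$ by its positive part $\alpha^+$ in both equations. Proposition 3 therefore applies with $\tau=\int_{u_1}^u\alpha^+$.

**Step 6: conclusion.** As long as $\tau\le e^{\kappa\Lambda/2}$, the $w$-component of $X$ is within $O(\kappa)$ of $e_0$. By Proposition 2, $X$ is then at distance at least $1$ from every local minimizer. For large $d$ we have $e^{\kappa\Lambda/2}\ge2H$. Since $\tau\le u$, the first claim follows.

Suppose now that $\beta_0\le e^H$. For $u\ge H$ we have $t\beta\le e^{H-u}$, so (6) gives $\int_H^\infty\operatorname{dist}(Z,C)\,du=O(1)$. By (13), $\tau\le H+O(1)$ at all times, and the trap is never left. By (5), $\dot Z$ is integrable, so $X$ converges to a point of $C$. At that point $F\ge-O(\kappa)$. The ratio of its objective value to the optimum is at least $(2-O(\kappa))^2/(5/4)^2>2$. ∎

## D Proof of Theorem 2

Let $\lambda=K^{-a}$ for a large absolute constant $a$. Put $\gamma=\lambda/(4K)$ and $L=3K$. The notation $O_K(\cdot)$ hides a power of $K$ that does not depend on $a$. On $\mathcal T$, define

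$$
U(x)=\tfrac12\operatorname{dist}(x,C)^2+\lambda h(x),\qquad\text{so that}\qquad\nabla U(x)=x-\Pi x+\lambda\nabla h(x).
$$

The second and third derivatives of $U$ have norm at most $L$. While $\beta=\lambda/t$ and $X\in\mathcal T$, Proposition 1 turns (1) into

$$
dX=\big[-\nabla U(X)+O(K\sqrt t)\big]du+\sqrt t\,dB. \tag{15}
$$

### D.1 The penalized landscape

**Proposition 4.** *Let $x\in\mathcal T$ satisfy $|\nabla U(x)|\le\lambda^3$. Then $\operatorname{dist}(x,C)=O_K(\lambda)$, and $x$ has one of two types.*

- *Saddle type: $\nabla^2U(x)$ has an eigenvalue at most $-\gamma$.*
- *Minimum type: $\nabla^2U(x)\succeq\gamma\,\mathrm{Id}$, and $x$ is within $O_K(\lambda)$ of a local minimizer of $h|_C$.*

*Proof.* Let $\xi=\Pi x$. The normal vector $x-\xi$ equals $-\lambda\nabla h(\xi)+O_K(\lambda^2)$. Its tangential part vanishes, so $|\operatorname{grad}h(\xi)|=O_K(\lambda)\le1/K$.

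Let $\mathrm{II}$ be the second fundamental form at $\xi$, and let $S=\langle x-\xi,\mathrm{II}\rangle$, viewed as an operator on $T_\xi C$. The derivative of $\Pi$ at $x$ is $(\mathrm{Id}-S)^{-1}$ on the tangent space and zero on the normal space. Also, $\operatorname{Hess}h=\nabla^2h+\langle\nabla h,\mathrm{II}\rangle$ on $T_\xi C$. The blocks of $\nabla^2U(x)$ are therefore:

- tangent: $\lambda\operatorname{Hess}h(\xi)+O_K(\lambda^2)$;
- normal: $\mathrm{Id}+O_K(\lambda)$;
- off-diagonal: $O_K(\lambda)$.

Assumption 1(c) now gives the two alternatives for $\nabla^2U(x)$.

In the second alternative, consider $v\mapsto h(\Pi(\xi+v))$ on $T_\xi C$. At zero it has gradient $O_K(\lambda)$ and Hessian at least $\mathrm{Id}/K$. Its third derivatives are $O_K(1)$. So it has a local minimizer within $O_K(\lambda)$ of zero. ∎

### D.2 Leaving a saddle

**Proposition 5.** *Let $u\ge1$, and suppose that $\beta=\lambda/t$ during $[u,(1+3/\gamma)u]$. If $X_u=x$ is of saddle type, then $X$ leaves $B(x,\lambda^2)$ during this interval with conditional probability at least $\delta=\exp(-K^{O(1)})$.*

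*Proof.* Let $A=\nabla^2U(x)$, and let $e_*$ be a unit eigenvector for its smallest eigenvalue. Put $g=\gamma/(8K)$. Since $A$ has at most $K$ eigenvalues, some $c\in[\gamma/2,\gamma]$ has $-c$ at distance at least $g$ from the spectrum. We use subscripts $+$ and $-$ for the components in the eigenspaces below and above $-c$, respectively.

Put $T=1/(16L)$. Let $X'$ start at $x$ and be driven by $B+\varphi$, where $\dot\varphi=Re_*$ on $[u,u+T]$ and $\dot\varphi=0$ afterwards. Suppose that $X$ and $X'$ both stay in the ball. By (15), their difference $\Delta=X'-X$ satisfies

$$
\dot\Delta=-(A+E)\Delta+r+\sqrt t\,\dot\varphi,\qquad\|E\|\le L\lambda^2\le g/2,\qquad|r|\le r_*,
$$

where $r_*=O(Ke^{-u/2})$, and we may take $r_*\ge e^{-u/2}$.

Let $I=R\int_u^{u+T}\sqrt t$. Choose $R=K^{O(1)}$ so that $I\ge16r_*/\gamma$. Since $\|A+E\|\le L$, Grönwall's inequality gives $|\Delta|\le2I$ on $[u,u+T]$. Hence $|\Delta(u+T)-Ie_*|\le I/4$.

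The quantity $V=|\Delta_+|-|\Delta_-|$ is thus at least $I/2$ at time $u+T$. After that time,

$$
\dot V\ge cV+(g-2\|E\|)\big(|\Delta_+|+|\Delta_-|\big)-2r_*\ge cV/2 .
$$

So $V$ starts above $e^{-u/2}$ and grows at rate at least $\gamma/4$. It exceeds $1$ within a further time $2u/\gamma$, which is impossible inside the ball.

At most one of $X$ and $X'$ can therefore stay in the ball. By the Cameron–Martin formula, the laws of $B$ and $B+\varphi$ are at total variation distance $1-2\delta$, where $\delta=\mathbb P(\mathcal N(0,1)>R\sqrt T/2)$. It follows that $X$ stays with probability at most $1-\delta$. ∎

### D.3 The trajectory is short

**Proposition 6.** *Let $Z$ be a $C^1$ path in $\mathcal T$, defined on a bounded interval of times $u\ge0$, with $|\dot Z+\nabla U(Z)|\le\frac12e^{-u/4}$. Then its length is at most $\Lambda_*=\exp(K^{O(1)})$.*

*Proof.* For each level $l\in U(\mathcal T)$, let $\mu(l)$ be the minimum of $|\nabla U|$ on $\{U=l\}\cap\mathcal T$. Let $\vartheta(l)$ be the lexicographically first point that attains it. We first bound $\int dl/\mu(l)$.

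The relation $\xi=\Pi x$ can be written with one universal block of $d$ variables. For fixed $i$ and $x_*\in\mathbb R$, the set $\{l:\vartheta_i(l)=x_*\}$ is therefore defined by a formula with three quantifier blocks of $O(d)$ variables each. The formula involves $O(K)$ polynomials of degree $O(K)$. By effective quantifier elimination (Basu et al., 2006, Theorem 14.16), such a set is a union of at most $K^{O(d^3)}$ points and intervals, whatever the coefficients.

The map $\vartheta$ is semialgebraic, hence piecewise $C^1$, and its coordinates lie in $[-2K,2K]$. Each coordinate takes almost every value at most $K^{O(d^3)}$ times, so $\int|\vartheta'|\,dl\le K^{O(d^3)}$. Differentiating $U(\vartheta(l))=l$ gives $1\le\mu(l)|\vartheta'(l)|$. Thus

$$
\int\frac{dl}{\mu(l)}\le K^{O(d^3)}. \tag{16}
$$

Now put $E(u)=U(Z_u)$ and $\epsilon(u)=e^{-u/4}$. The times at which $|\nabla U(Z)|\le\epsilon$ contribute at most $8$ to the length. At all other times, $|\dot Z|\le\frac32|\nabla U|$ and $-\dot E\ge\frac12|\nabla U|^2$. At those times,

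$$
|\dot Z|\le\frac{3(\dot E)^-}{\max\{\mu(E),\epsilon\}}.
$$

By Sard's theorem, $E$ crosses almost every level $l$ finitely often, with downward and upward crossings alternating. Pair each downward crossing except the last with the next upward crossing. The function $\epsilon$ is smaller at that later time. The change-of-variables formula then gives

$$
\int\frac{(\dot E)^-}{\max\{\mu(E),\epsilon\}}\,du\le\int\frac{dl}{\mu(l)}+\int\frac{(\dot E)^+}{\epsilon}\,du .
$$

We always have $\dot E\le\epsilon^2$, so the last integral is at most $4$. Combine this with (16) and $d\le K$. ∎

### D.4 Completing the proof

Choose $u_1=O(\log K)$, with $u_1\ge1$, so that on the event (2) both $|N_u|$ and the error bound in (5) are at most $\frac12\lambda^5e^{-u/4}$ for $u\ge u_1$. Put

$$
u_{j+1}=(1+3/\gamma)u_j,\qquad J=\big\lceil\delta^{-1}(32K+4\Lambda_*\lambda^{-4})\big\rceil,\qquad t_1=e^{-u_1},\qquad t_0=e^{-u_{J+1}}.
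$$

Then $J=\exp(K^{O(1)})$, which gives the stated bound on $1/t_0$.

There is no guidance before $u_1$, so $X_{u_1}\sim p_{t_1}$. With probability at least $1-2e^{-4K}$, (2) holds and $\operatorname{dist}(X_{u_1},C)\le\lambda$. On this event, (6) keeps $X$ and $Z$ within $O_K(\lambda)$ of $C$ at all later times. Moreover,

$$
|\dot Z+\nabla U(Z)|\le\lambda^5e^{-u/4}\quad\text{on }[u_1,u_{J+1}]. \tag{17}
$$

Call the window $[u_j,u_{j+1}]$ *active* if $X_{u_j}$ is not of saddle type, or if $X$ leaves $B(X_{u_j},\lambda^2)$ during the window. By Proposition 5, each window is active with conditional probability at least $\delta$. By the Chernoff bound, at least $\delta J/2$ windows are active, except with probability $e^{-\delta J/8}\le e^{-4K}$. We work on the intersection of these events, which has probability at least $1-e^{-K}$.

Suppose that no $X_{u_j}$ with $j\le J$ is of minimum type. We claim that $Z$ then travels at least $\lambda^4$ in every active window. If $X_{u_j}$ is of saddle type, this follows from the bound on $N$. Otherwise $|\nabla U(X_{u_j})|>\lambda^3$ by Proposition 4. During the next unit of time, either $Z$ moves a distance $\lambda^4$, or $|\nabla U(Z)|$ stays above $\lambda^3/2$ and (17) keeps its speed above $\lambda^3/4$. This proves the claim. The total length is then at least $\delta J\lambda^4/2>\Lambda_*$, contradicting Proposition 6.

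So some $x=X_{u_j}$ is of minimum type. The function $U$ is $\gamma/2$-strongly convex on $B(x,\gamma/(2L))$, and it has a critical point $x^\star$ within $2\lambda^3/\gamma$ of $x$. By (17), $Z$ cannot leave $B(x^\star,\lambda^{3/2})$ before time $u_{J+1}$.

After that time there is no guidance. By (5) and (6), $Z$ travels a further distance $O_K(\lambda)$ and converges to a point of $C$. Since $N_u\to0$, this point is the output. By Proposition 4, it lies within $O_K(\lambda)\le1/K$ of a local minimizer. ∎
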